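# The Lowest Temperature Attainable by Stochastic Comparison with Independent Candidates

Claude

*Autonomous unpublished manuscript*

Hannig, Chong, and Kulkarni showed that on a fixed finite set the stochastic comparison algorithm behaves like simulated annealing, and they derived power laws for its relative frequencies. We determine the best that a testing sequence can do when the gap between the two best values is small or absent. We assume independent candidates, a bounded objective whose distribution is doubling at the minimum, and additive noise with a positive square-integrable density. After $n$ iterations with any deterministic test lengths, monotone or not, a sublevel set that excludes the starting point has probability at most its Gibbs weight at temperature $1/(b^*\log n)$, plus $o(1)$. The constant $b^*$ is explicit and is attained, either by slow cooling or by a single move from a bad starting point. We also find the optimal almost sure limit of the relative frequencies among deterministic testing sequences that tend to infinity. When the distribution of the objective follows a power law at the minimum, the best almost sure bound on the current error is an explicit multiple of $(\log\log\log n)/\log n$, even for adaptive test lengths. This bound is incompatible with the optimal limit for the relative frequencies.

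*Key words:* stochastic comparison; simulated annealing; relative frequency; lower bound; coupling

## 1. Introduction.

The *stochastic comparison* algorithm of Gong et al. [7] minimizes a function that is observed with noise. At iteration $n$ it draws a candidate and moves there if the candidate beats the current point in each of $M_n$ noisy comparisons. The "testing sequence" $\{M_n\}$ has the role that the inverse temperature has in simulated annealing (Hajek [8]). The algorithm descends from the stochastic ruler algorithm of Yan and Mukai [15], in which candidates are compared with a fixed random variable.

Hannig et al. [9] place all three algorithms in one framework. For stochastic comparison on a finite complete graph, with test lengths growing like $(\log n)/d$, they find the critical constant $d^*=-\log F(\Delta)$. Here $\Delta$ is the gap between the two best values, and $F$ is the distribution function of the difference of two noise terms. They show that a point visited infinitely often has relative frequency $n^{-f(v)+o(1)}$ for an explicit function $f$. They also observe that, in their framework, convergence in probability and almost sure convergence of relative frequencies are equivalent.

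Related results also concern a fixed finite problem. Gantert [6] and Miclo [12] prove laws of large numbers for annealing, and Benaïm et al. [2] study occupation measures of chains with vanishing transition probabilities. Catoni [5] and Trouvé [13] find the optimal error exponent over monotone cooling schedules, with constants that depend on the problem. Brandt et al. [4] analyze a similar search driven by noisy duels. For continuous problems, Bao and Cassandras [1] prove convergence of stochastic comparison to an $\varepsilon$-neighborhood of the optimum. We know of no earlier lower bound for this algorithm that covers all testing sequences and remains sharp as the gap closes.

In this paper, we prove such a bound for independently drawn candidates, under the regularity assumptions of §2. At $d=d^*$, the function $f$ of [9] takes the value $(b_0+o(1))\Delta$ at the second-best point as $\Delta\to0$, where $b_0=4F'(0)/\log2$. This suggests that the algorithm cannot be cooled below the temperature $1/(b_0\log n)$. We confirm this for the relative frequencies of every deterministic testing sequence that tends to infinity. With a fixed horizon, however, it can be false. A bad current point acts as a stochastic ruler, and one move away from it can give a lower temperature. We show that no deterministic testing sequence beats the better of these two mechanisms. Under a power-law assumption we then find the best sample path bound on the current error, and we show that probabilities and relative frequencies can disagree at the scale $1/\log n$.

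Near the minimum, the process resembles the trap model of Bouchaud [3], and the advantage of a bad start resembles the Markovian Mpemba effect of Lu and Raz [11]. Our tools are a Doeblin coupling, a sign-change argument of the kind found in Karlin [10], and standard martingale results (Williams [14]).

We first fix notation and prove the comparison lemma on which the main bound rests. Section 2 states the results, §3 applies them, and §4 contains the proofs. Section 5 discusses their limits.

**Notation and terminology.** We write $a_n\sim b_n$ if $a_n/b_n\to1$, and $a_n\asymp b_n$ if the ratio stays between two positive constants. For measures, $\nu(u)=\int u\,d\nu$ and $\|\nu-\nu'\|=\sup_B|\nu(B)-\nu'(B)|$. Relative frequencies are denoted by
$$\mathscr F_n(\boldsymbol Y\le y)=\frac1n\sum_{i=1}^n I(Y_i\le y).$$

**A comparison with the Gibbs distribution.** Our chains are not stochastically monotone: a worse point is left sooner, so it is more likely to be replaced by a very good one. Monotone coupling therefore cannot rule out a gain from reheating. The next lemma replaces it.

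**Lemma 1.1.** *Let $m$ be a measure on $[0,\delta]$ with total mass in $(0,1]$, let $\beta>0$, and let $\pi$ be the probability measure proportional to $e^{-\beta z}m(dz)$. Consider a Markov chain $\xi_0,\dots,\xi_n$ on $[0,\delta]$ that at step $k$ jumps from $x$ into $dz$ with probability $g_k(x,z)m(dz)$, where $0\le g_k\le1$, and otherwise stays at $x$. Suppose that*

(i) *$g_k(x,z)$ is nondecreasing in $x$;*

(ii) *$e^{-\beta x/2}g_k(x,z)$ is nonincreasing in $x$; and*

(iii) *$e^{\beta z/2}g_k(x,z)$ is nondecreasing in $z$.*

*If $\xi_0=x>y$, then $P(\xi_n\le y)\le\pi[0,y]$. If the law of $\xi_0$ is carried by $[0,\delta']$ and has there a bounded nondecreasing density with respect to $\pi$, then $P(\xi_n\le y)\le\pi[0,y]/\pi[0,\delta']$.*

**Proof.** Let $u$ be a bounded function whose positive part $u_+$ is nonincreasing, and let $\rho\ge0$ be bounded and monotone. The set $\{u>0\}$ is an initial interval. Choosing $\rho_0\ge0$ between the values of $\rho$ on this set and those on its complement gives
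$$\rho u\le\rho_0u\ \text{ if }\rho\text{ is nondecreasing},\qquad \rho u\ge\rho_0u\ \text{ if }\rho\text{ is nonincreasing}.\tag{1}$$

Let $\nu$ be the probability measure proportional to $e^{-\beta z/2}m(dz)$, and put $a_k(x)=\int g_k(x,z)m(dz)$. Define, backward in time,
$$\phi_n=I_{[0,y]},\qquad t_k=\nu(\phi_k),\qquad u_k=\phi_k-t_k,\qquad \phi_{k-1}=\phi_k-a_ku_k.$$
Then $0\le\phi_k\le1$ and $\nu(u_k)=0$.

We claim that $(u_k)_+$ is nonincreasing and vanishes to the right of $y$. This is clear for $k=n$. If it holds for $k$, then (1) and (i) give $t_{k-1}-t_k=-\nu(a_ku_k)\ge0$. Hence
$$(u_{k-1})_+=\big((1-a_k)(u_k)_+-(t_{k-1}-t_k)\big)_+$$
has both properties.

By (1) and (iii), $\int g_k(x,z)u_k(z)m(dz)\le0$. Therefore
$$E[\phi_k(\xi_k)\mid\xi_{k-1}=x]=\phi_{k-1}(x)+\int g_k(x,z)u_k(z)m(dz)\le\phi_{k-1}(x),$$
and so $P(\xi_n\le y)\le E\phi_0(\xi_0)$. The density $d\pi/d\nu$ is proportional to $e^{-\beta z/2}$, so (1) and (ii) give $\pi(a_ku_k)\ge0$ and $\pi(u_0)\ge0$. It follows that
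$$t_0\le\pi(\phi_0)\le\pi(\phi_n)=\pi[0,y].$$
For $x>y$ we have $\phi_0(x)\le t_0$, which proves the first assertion.

For the second, write the law of $\xi_0$ as $\rho\,d\pi'$, where $\pi'$ is $\pi$ conditioned on $[0,\delta']$. Put $t=\max\{t_0,\pi'(\phi_0)\}$. Since $(\phi_0-t)_+$ is nonincreasing, (1) yields $\pi'(\rho(\phi_0-t))\le\rho_0\pi'(\phi_0-t)\le0$. Thus $E\phi_0(\xi_0)\le t\le\pi[0,y]/\pi[0,\delta']$. □

One half of $\beta$ accounts for where the chain lands, and the other half for how long it stays. This is the source of the factor 2 in (3) below.

## 2. Stochastic comparison without a gap.

Let $l$ be a bounded measurable function on a search space $\mathscr V$. An observation at $v$ is $l(v)+W$, with a fresh copy of $W$ each time. Throughout, we assume that $W$ has a positive, square-integrable density $w$. The distribution function $F$ of $W_1-W_2$ then has the continuous positive derivative $F'(u)=\int w(t)w(t+u)\,dt$. Moreover, $F(0)=1/2$, and $F'\le F'(0)$ by the Cauchy–Schwarz inequality.

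Candidates are drawn independently from a fixed distribution on $\mathscr V$, and the test lengths $M_n$ are nonnegative integers. Let $X_n$ be the current point and $Y_n=l(X_n)-\inf l$ its error. Let $\mu$ be the law of the error of a candidate. We realize the process as
$$Y_n=\begin{cases}V_n&\text{if }U_n\le F(Y_{n-1}-V_n)^{M_n},\\ Y_{n-1}&\text{otherwise,}\end{cases}\tag{2}$$
where the $V_n$ have law $\mu$, the $U_n$ are uniform on $[0,1]$, and all are independent. In the first case of (2) we say that the process *moves*. All errors lie in an interval $[0,D]$, and $P_x$ refers to the start $Y_0=x$.

**Definition 2.1.** The class $\mathscr M(D,K)$ consists of the probability measures $\mu$ on $[0,D]$ such that $\mu[0,2y]\le K\mu[0,y]$ for all $y>0$.

This class contains every problem with $N\le K$ equally likely candidates and errors at most $D$, however small its gap. Define the Gibbs distributions
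$$\pi_\beta(dz)=\frac{e^{-\beta z}\mu(dz)}{Z(\beta)},\qquad Z(\beta)=\int e^{-\beta z}\mu(dz),$$
and put
$$\eta(x)=\frac{F'(x)}{F(x)\log(1/F(x))},\qquad b_0=2\eta(0),\qquad b^*=\max\Big\{b_0,\max_{x\in\operatorname{supp}\mu}\eta(x)\Big\}.\tag{3}$$
We will use the testing sequence
$$M_n^\circ=\big\lfloor\log_2n-\sqrt{\log_2n}\big\rfloor,$$
which depends on neither the objective nor the noise. Our main result is the following.

**Theorem 2.1.** *Given $F$, $D$, and $K$, there is a sequence $\varepsilon_n\to0$ such that the following hold for all $\mu\in\mathscr M(D,K)$ and $n\ge3$.*

(a) *For every deterministic testing sequence, every $x\in\operatorname{supp}\mu$, every $0\le y<x$, and every $k\le n$,*
$$P_x(Y_k\le y)\le\pi_{b^*\log n}[0,y]+\varepsilon_n.$$

(b) *With the sequence $\{M_n^\circ\}$, $\|P_x(Y_n\in\cdot)-\pi_{b_0\log n}\|\le\varepsilon_n$ for every $x\in[0,D]$.*

(c) *Suppose that $b^*>b_0$, and let $x^*\in\operatorname{supp}\mu$ satisfy $\eta(x^*)=b^*$. If all $n$ tests have length $\lfloor(\log n-\sqrt{\log n})/\log(1/F(x^*))\rfloor$, then $\|P_{x^*}(Y_n\in\cdot)-\pi_{b^*\log n}\|\le\varepsilon_n$. With probability at least $1-\varepsilon_n$, the process moves exactly once.*

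Thus the constant in (a) is always attained, by (b) or by (c). We next turn to relative frequencies.

**Definition 2.2.** A sample path *equilibrates* if
$$\sup_{y\ge0}\big|\mathscr F_n(\boldsymbol Y\le y)-\pi_{b_0\log n}[0,y]\big|\to0.$$

**Theorem 2.2.** *Let $\mu\in\mathscr M(D,K)$ and $Y_0>0$, and let the testing sequence be deterministic.*

(a) *If $M_n\to\infty$, then for every sequence of numbers $y_n\ge0$,*
$$\liminf_{n\to\infty}\big(\mathscr F_n(\boldsymbol Y\le y_n)-\pi_{b_0\log n}[0,y_n]\big)\le0\quad\text{a.s.}$$

(b) *If $M_n\sim\log_2n$ and $n2^{-M_n}Z(\log n)/\log\log n\to\infty$, then the path equilibrates a.s. These conditions hold for $\{M_n^\circ\}$.*

For the last result we assume that, for some $A,\alpha>0$,
$$\mu[0,y]\sim Ay^\alpha\quad\text{as }y\downarrow0.\tag{4}$$
This implies $\mu\in\mathscr M(D,K)$ for some $K$. We now also allow *adaptive* test lengths. This means that, for some filtration $\{\mathscr H_n\}$, the length $M_n$ is $\mathscr H_{n-1}$-measurable, while $(V_n,U_n)$ is $\mathscr H_n$-measurable and independent of $\mathscr H_{n-1}$. An adaptive rule may even know the current error.

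**Theorem 2.3.** *Assume (4) and $Y_0>0$.*

(a) *For every adaptive rule,*
$$\limsup_{n\to\infty}\frac{Y_n\log n}{\log\log\log n}\ge\frac1{\eta(0)}\quad\text{a.s.}$$
*Equality holds for deterministic sequences with*
$$M_n=\log_2n-(\alpha-1)\log_2\log n-2\log_2\log\log\log n+O(1).\tag{5}$$

(b) *For every adaptive rule, almost every path that equilibrates satisfies*
$$\limsup_{n\to\infty}\frac{Y_n\log n}{\log\log n}\ge\frac1{\eta(0)}.$$
*The path equilibrates and equality holds, a.s., for deterministic sequences with*
$$M_n=\log_2n-\alpha\log_2\log n-2\log_2\log\log n+O(1).\tag{6}$$

**Remark 2.1.** The two parts show that no rule achieves both equilibration and the optimal bound on the current error. Equilibration requires many moves, and each move risks landing at a poor point.

## 3. Applications.

### 3.1. Finite problems with a small gap.

Take $N\ge2$ equally likely candidates with errors $0,\Delta,x_3,\dots,x_N$, where the $x_i>0$ are fixed and $\Delta\to0$. Fix $\gamma\in(1/2,1)$. Let $n(\Delta)$ be the least $n$ for which some nonoptimal start and some deterministic testing sequence give $P(Y_n=0)\ge\gamma$.

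For small $\Delta$, the constant $b^*$ equals $b=\max\{b_0,\eta(x_3),\dots,\eta(x_N)\}$. If $n=\lceil e^{t/\Delta}\rceil$ with $t>0$, then $\pi_{b\log n}\{0\}\to1/(1+e^{-bt})$. Theorem 2.1 is uniform over $\mathscr M(D,N)$, so it gives the following.

**Theorem 3.1.** *As $\Delta\to0$,*
$$n(\Delta)=\Big(\frac{\gamma}{1-\gamma}\Big)^{(1+o(1))/(b\Delta)}.$$

For standard Gumbel noise, $F$ is logistic and $\eta=(1-F)/\log(1/F)\le1<1/\log2=b_0$. Slow cooling is then always optimal.

For Gaussian noise, with $W_1-W_2$ of variance $\sigma^2$, we have $b_0\approx2.30/\sigma$, whereas $\eta(x)\sim x/\sigma^2$ as $x\to\infty$. For example, $\eta(5\sigma)\approx5.19/\sigma$. Suppose that we add a third point with error $5\sigma$ to a two-point problem and start there. For small $\Delta$, the number of iterations needed falls below the square root of the number needed before.

### 3.2. Smooth objectives.

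Let $\mathscr V\subset\mathbb R^p$ be compact, and let $l$ be continuous with a unique minimizer, which lies in the interior. Suppose that near the minimizer $l$ is twice continuously differentiable with positive definite Hessian, and the candidates have a positive continuous density. Then (4) holds with $\alpha=p/2$.

Under (4), $Z(\beta)\sim A\Gamma(\alpha+1)\beta^{-\alpha}$, so $Z((1+t)\beta)/Z(\beta)\to(1+t)^{-\alpha}$. Hence, if $Y$ has law $\pi_\beta$, then $\beta Y$ converges to the gamma law with shape $\alpha$. Let $G_p$ be the chi-square distribution function with $p$ degrees of freedom. Theorem 2.2 becomes the following.

**Theorem 3.2.** *In this setting, let $Y_0>0$ and $z>0$. Every deterministic testing sequence with $M_n\to\infty$ satisfies*
$$\liminf_{n\to\infty}\mathscr F_n(\boldsymbol Y\le z/\log n)\le G_p(2b_0z)\quad\text{a.s.}$$
*With $\{M_n^\circ\}$, the limit exists and equals $G_p(2b_0z)$ a.s.*

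### 3.3. The critical logarithmic sequence.

As the gap closes, the constant $d^*$ of Hannig et al. [9] tends to $\log2$. At this value, probabilities and relative frequencies can disagree, even for a quadratic function of one variable.

**Theorem 3.3.** *Assume (4) with $\alpha<1$, let $Y_0>0$, and let $M_n=\log_2n+O(1)$ be deterministic. Then $\|P(Y_n\in\cdot)-\pi_{b_0\log n}\|\to0$, but almost no path equilibrates.*

The proof is at the end of §4.

## 4. Proofs.

Put $\psi=\log F$ and $c=\psi'(0)=2F'(0)$. Then $\eta=\psi'/|\psi|$ and $b_0\log n=2c\log_2n$. Let $c_->0$ and $c_+$ be the minimum and maximum of $\psi'$ on $[-D,D]$. Until Lemma 4.3, the constants $C$ depend only on $F$, $D$, and $K$, and all estimates are uniform in $\mu\in\mathscr M(D,K)$. For a deterministic testing sequence, $\mathscr H_n$ is generated by $(V_j,U_j)$, $j\le n$.

Since $Z(\beta)=\int_0^\infty e^{-u}\mu[0,u/\beta]\,du$, we have $Z(\beta/2)\le KZ(\beta)$. Consequently, for each fixed $t>0$,
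$$Z(t\beta)\asymp Z(\beta),\qquad\text{and}\qquad Z(\beta)\ge\beta^{-C}\ \text{ for }\beta\ge2.\tag{7}$$
With test length $M$, the probability of a move from $x$ and the law of the new error are
$$a_M(x)=\int F(x-z)^M\mu(dz),\qquad \nu_{x,M}(dz)=\frac{F(x-z)^M\mu(dz)}{a_M(x)}.$$
The bounds on $\psi'$ give
$$F(x)^MZ(c_+M)\le a_M(x)\le F(x)^MZ(c_-M),\qquad a_M(x)\le e^{c_+Mx}a_M(0).\tag{8}$$

Call step $n$ a *renewal* if $U_n\le F(-V_n)^{M_n}$. At a renewal the process moves to $V_n$ from every state, so copies of (2) with different starting points merge. For a deterministic testing sequence, renewals occur independently, with probabilities
$$r_n=a_{M_n}(0)\asymp2^{-M_n}Z(M_n).\tag{9}$$

We prove four lemmas before the theorems.

**Lemma 4.1.** (a) *For $\beta'\ge\beta>0$ and $y>0$, we have $\pi_\beta(y,\infty)\le C/(\beta y)$ and $\|\pi_\beta-\pi_{\beta'}\|\le C(\beta'/\beta-1)$.*

(b) *For $M\ge1$, the expected increase of the error in one step is at most $Ca_M(0)/M$, from every state.*

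(c) *As $M\to\infty$, $\|\nu_{x,M}-\pi_{M\psi'(x)}\|\to0$ uniformly in $x\in[0,D]$.*

(d) *Let $Q_M$ be the transition kernel for test length $M$. As $M\to\infty$ and $\beta/M\to2c$, we have $\|\pi_\beta Q_M-\pi_\beta\|=o(a_M(0))$.*

**Proof.** The inequality $z\le(2/\beta)e^{\beta z/2}$ shows that $\pi_\beta$ has mean at most $2K/\beta$. This gives the first claim in (a), and also $Z(\beta')/Z(\beta)\ge1-2K(\beta'/\beta-1)$. The second claim follows because $\pi_\beta\ge(Z(\beta')/Z(\beta))\pi_{\beta'}$.

Similarly, the mean of $\nu_{x,M}$ is at most $\int ze^{-c_-Mz}\mu(dz)/Z(c_+M)\le C_1/M$. The expected increase from $x$ is therefore at most $a_M(x)(C_1/M-x)$. This is positive only if $x<C_1/M$, and then $a_M(x)\le Ca_M(0)$ by (8). This proves (b).

For (c) and (d), note that (7) gives, for fixed $t>0$ and all $s>0$,
$$\int_{z>s/M}e^{-tMz}\mu(dz)\le e^{-ts/2}Z(tM/2)\le C_te^{-ts/2}Z(M),\qquad\mu[0,s/M]\le e^sZ(M).$$
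So a function that is $O(e^{-tMz})$, and tends to zero uniformly on $[0,s/M]$ for each $s$, has $L^1(\mu)$ norm $o(Z(M))$. The same holds in two variables, with $o(Z(M)^2)$. Applying this to $(F(x-z)/F(x))^M-e^{-M\psi'(x)z}$ proves (c).

For a Borel set $B$,
$$\pi_\beta Q_M(B)-\pi_\beta(B)=\frac{2^{-M}}{Z(\beta)}\iint e^{-\beta x}\big(2F(x-z)\big)^M\big(I_B(z)-I_B(x)\big)\,\mu(dx)\mu(dz).$$
The integral vanishes if $e^{-\beta x}(2F(x-z))^M$ is replaced by the symmetric function $e^{-cM(x+z)}$. The difference of these two functions tends to zero uniformly on $[0,s/M]^2$.

To dominate the difference, note that $2F(u)\le1+cu\le e^{cu}$ for $u\ge0$, because $F'\le F'(0)$. Also, $2F(u)\le e^{c_-u}$ for $-D\le u\le0$. Hence $2F(x-z)\le e^{cx-c_-z}$, and the difference is eventually at most $e^{-tM(x+z)}$ in absolute value, with $t=\min\{c/2,c_-\}$. The integral is thus $o(Z(M)^2)$, uniformly in $B$. Now (d) follows from (7) and (8). □

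The next lemma contains both of our bounds for deterministic sequences. Lemma 1.1 gives the right constant only close to the minimum, so we must also control the excursions away from it.

**Lemma 4.2.** *For every $\varepsilon>0$ there are $n_0$, $L_0$, and $\delta_0>0$, depending only on $\varepsilon,F,D,K$, such that the following hold for $n\ge n_0$, $k\le n$, $0\le y<x\le D$, and all deterministic $M_1,\dots,M_k$.*

(a) *If $x\in\operatorname{supp}\mu$, then $P_x(Y_k\le y)\le\pi_{b^*\log n}[0,y]+\varepsilon$.*

(b) *If $x\le\delta_0$ and all $M_j\ge L_0$, then $P_x(Y_k\le y)\le\pi_{b_0\log n}[0,y]+\varepsilon$.*

**Proof.** We will choose a large $\Lambda\ge1$, then a large integer $T\ge1/D$, and finally $n_0$.

*Step 1: Discarding the distant past.* Delete the shortest initial segment of the testing sequence for which the remaining $r_j$ have sum at most $\Lambda$, and start what remains at $x$. If anything was deleted, the remaining sum exceeds $\Lambda-1$. A renewal then merges the old and new processes, except with probability at most $e^{1-\Lambda}$. At this cost we may assume that $\sum_{j\le k}r_j\le\Lambda$.

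*Step 2: Separating the test lengths.* There is an $L\in\{T,T^2,\dots,T^T\}$ such that the steps with $L\le M_j<TL$ contribute at most $\Lambda/T$ to this sum. Then
$$\sum_{j:\,M_j\ge L}\frac{r_j}{M_j}\le\frac{2\Lambda}{TL}.\tag{10}$$
Put
$$\delta'=\frac1{TL},\qquad\delta=\frac1{\sqrt T\,L},\qquad\bar M=\frac{(1+1/T)\log n}{|\psi(\delta)|}.$$
For large $n$ we have $\bar M>L$. Call step $j$ *short* if $M_j<L$, *long* if $M_j>\bar M$, and *medium* otherwise. Since $\delta'\ge T^{-T-1}$, Lemma 4.1(a) settles the case $y>\delta'$ for large $n$. We assume from now on that $y\le\delta'$.

Let $B_1$ be the event that some short step has $F(-V_j)^{M_j}<U_j\le F(\delta-V_j)^{M_j}$. Let $B_2$ be the event that the process moves at some step with $F(Y_{j-1})^{M_j}<n^{-1-1/T}$. By (8),
$$P(B_1)\le\Lambda(e^{c_+L\delta}-1)\le C\Lambda/\sqrt T,\qquad P(B_2)\le n^{-1/T}.\tag{11}$$
Outside $B_1\cup B_2$, every move from a state in $[0,\delta]$ occurs at a medium step or at a short renewal.

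*Step 3: The medium steps.* The *medium chain* follows (2) at medium steps and stays put at the others. By Lemma 4.1(b), (10), and optional stopping, a medium chain started in $[0,\delta']$ at any time exceeds $\delta$ by time $k$ with probability at most
$$\frac{\delta'+C\Lambda/(TL)}{\delta}\le\frac{C\Lambda}{\sqrt T}.\tag{12}$$
The *confined chain* is the medium chain with all candidates above $\delta$ rejected. The two agree until the medium chain exceeds $\delta$.

By uniform continuity, there is $\omega=\omega(T)\ge0$, tending to zero as $T\to\infty$, such that
$$2\bar M\max_{|u|\le\delta}\psi'(u)\le(b_0+\omega)\log n$$
and
$$(1+1/T)\,\frac{\psi'(x'-z)}{|\psi(x')|}\le\eta(x')+\omega\qquad(0\le x'\le D,\ 0\le z\le\delta).\tag{13}$$
The first inequality shows that the confined chain satisfies the hypotheses of Lemma 1.1 for every $\beta\ge(b_0+\omega)\log n$. Here $m$ is the restriction of $\mu$ to $[0,\delta]$, and $g_j(x,z)$ is $F(x-z)^{M_j}$ at medium steps and zero at the others.

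To prove (b), take $L_0=T^T$, $\delta_0=T^{-T-1}$, and $\beta=(b_0+\omega)\log n$. There are no short steps, and $x\le\delta'$. Comparison with the confined chain started at $x$ gives
$$P_x(Y_k\le y)\le\frac{\pi_\beta[0,y]}{\pi_\beta[0,\delta]}+\frac{C\Lambda}{\sqrt T}+n^{-1/T}.\tag{14}$$

*Step 4: Returns to the neighborhood of the minimum.* For (a), take $\beta=(b^*+\omega)\log n$. We mark certain time intervals as *spells*. Initially no spell is in progress. A short renewal first ends the spell in progress, if there is one. Then any move into $[0,\delta']$, including one made at that renewal, begins a spell if none is in progress.

Let $S_j$ be the event that a spell begins at step $j$. Let $N_j$ be the event that there is no short renewal in $(j,k]$. The events $S_j\cap N_j$ are disjoint. Their union contains $\{Y_k\le y\}$, because on that event there was a move and the last one landed in $[0,\delta']$. Every spell after the first requires its own short renewal. Thus
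$$\sum_jP(S_j)P(N_j)\le1,\qquad\sum_jP(S_j)\le1+\Lambda.\tag{15}$$

Given $\mathscr H_{j-1}$ and $S_j$, the law of $Y_j$ is proportional to $F(x'-z)^{M_j}\mu(dz)$ on $[0,\delta']$. Here $x'=Y_{j-1}$ if no spell was in progress at time $j-1$. Otherwise $x'=0$ and step $j$ is short. In both cases $x'\in\operatorname{supp}\mu$ a.s.

Consider the event $A_j=\{F(Y_{j-1})^{M_j}\ge n^{-1-1/T}\}$, which belongs to $\mathscr H_{j-1}$. On $A_j\cap S_j$ we have $F(x')^{M_j}\ge n^{-1-1/T}$, since for short steps this holds whenever $n$ is large. By (13), $M_j\psi'(x'-z)\le\beta$ for $z\le\delta'$. So the conditional law of $Y_j$ has a nondecreasing density with respect to $\pi_\beta$ on $[0,\delta']$.

Let $\xi^j$ be the confined chain started from $Y_j$ at time $j$. The event $N_j$ is independent of $\mathscr H_j$ and the later medium steps, jointly. Lemma 1.1 therefore gives
$$P\big(S_j\cap A_j\cap N_j\cap\{\xi^j_k\le y\}\big)\le P(S_j)P(N_j)\frac{\pi_\beta[0,y]}{\pi_\beta[0,\delta']}.$$
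On $S_j\cap N_j$ and outside $B_1\cup B_2$, the event $A_j$ holds, and $Y_k=\xi_k^j$ unless the medium chain started from $Y_j$ exceeds $\delta$. Summing over $j$ and using (11), (12), and (15), we obtain
$$P_x(Y_k\le y)\le\frac{\pi_\beta[0,y]}{\pi_\beta[0,\delta']}+\frac{C\Lambda^2}{\sqrt T}+n^{-1/T}.\tag{16}$$

By Lemma 4.1(a), the denominators in (14) and (16) tend to 1, and removing $\omega$ from $\beta$ costs at most $C\omega$. In both parts the total error is at most $e^{1-\Lambda}+C\Lambda^2/\sqrt T+C\omega+o(1)$. This is less than $\varepsilon$ for suitable $\Lambda$, $T$, and $n_0$. □

**Lemma 4.3.** *Let $M_n\sim\log_2n$ be deterministic, with $nr_n\log n\to\infty$. Then*
$$\sup_x\|P_x(Y_n\in\cdot)-\pi_{b_0\log n}\|\to0.$$
*For $\{M_n^\circ\}$, the convergence is uniform over $\mathscr M(D,K)$.*

**Proof.** For each $\theta\in(0,1)$, the sum of $1/(j\log j)$ over $n^\theta<j\le n$ tends to $\log(1/\theta)$. We can therefore choose $m=m(n)$ with $\log m\sim\log n$ and $\sum_{m<j\le n}r_j\to\infty$.

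Put $e_j=\|P_x(Y_j\in\cdot)-\pi_{b_0\log n}\|$. By the renewal coupling, step $j$ contracts total variation by the factor $1-r_j$. Lemma 4.1(d) then gives $e_j\le(1-r_j)e_{j-1}+o(1)r_j$, uniformly for $m<j\le n$. Hence
$$e_n\le\prod_{m<j\le n}(1-r_j)+o(1)\to0.$$
For $\{M_n^\circ\}$, (7) and (9) give $nr_n\ge2^{\sqrt{\log_2n}}(\log n)^{-C}$ for large $n$. So $m$ can be chosen independently of $\mu$. □

**Lemma 4.4.** *Let $M_n\sim\log_2n$ be deterministic, and let $0<\varepsilon<1/4$. Put*
$$J_i=\{n:\varepsilon i\le\log\log n<\varepsilon(i+1)\},\qquad\Lambda_i=\sum_{n\in J_i}r_n.$$
*If $\Lambda_i/\log i\to\infty$, then a.s., for all large $i$ and all $n\in J_i$,*
$$\eta(0)Y_n\log n\le e^{4\varepsilon}\log\big(i^{1+\varepsilon}(\Lambda_{i-1}+\Lambda_i)\big).$$

**Proof.** Constants may now depend on $\varepsilon$. Since $\sum e^{-\Lambda_i}<\infty$, a.s. every late block contains a renewal. So, for large $i$, the process agrees on $J_i$ with the copy started from 0 just before $J_{i-1}$. We bound that copy.

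Let $m$ be the least test length on $J_{i-1}\cup J_i$. For large $i$, all $n$ in these blocks satisfy $M_n\le2m$ and $m\ge e^{-3\varepsilon}\log_2n$. Choose $\delta\in(0,D)$ with $\psi'\ge e^{-\varepsilon/2}c$ on $[-\delta,\delta]$, and set
$$\Phi(z)=\exp\big(e^{-\varepsilon}cm\min\{z,\delta\}\big).$$
For $x\le\delta$ and $m\le M\le2m$, we have $\Phi(z)(F(x-z)/F(x))^M\le e^{-tMz}$, where $t=\min\{(e^{-\varepsilon/2}-e^{-\varepsilon})c,\,c_-\}$. Hence $\nu_{x,M}(\Phi)\le C_1$ by (7) and (8).

The expected increase of $\Phi$ from such an $x$ is at most $a_M(x)(C_1-\Phi(x))$. This is positive only if $x\le C/m$, so by (8) it is at most $Ca_M(0)$.

Define $u_i$ by $e^{-\varepsilon}cmu_i=\log(i^{1+\varepsilon}(\Lambda_{i-1}+\Lambda_i))$. Since $r_n\le2^{-M_n}=n^{-1+o(1)}$, we have $u_i\to0$. By optional stopping, for large $i$ the copy exceeds $u_i$ during the two blocks with probability at most
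$$\frac{1+C(\Lambda_{i-1}+\Lambda_i)}{\Phi(u_i)}\le Ci^{-1-\varepsilon}.$$
This is summable. The lemma follows because $\eta(0)\log n=c\log_2n$. □

**Proof of Theorem 2.1.** Part (a) is Lemma 4.2(a), and part (b) is contained in Lemma 4.3.

For (c), continuity of $\eta$ gives an $x_0>0$, depending only on $F$, such that $\eta(x^*)>2\eta(0)$ implies $x^*\ge x_0$. Let $M$ be the stated test length. By (7) and (8),
$$na_M(x^*)\ge e^{\sqrt{\log n}}Z(c_+M)\to\infty,$$
so the process moves by time $n$ with probability $1-o(1)$. The new error has law $\nu_{x^*,M}$. Since $M\psi'(x^*)\sim b^*\log n$, Lemma 4.1(a) and (c) show that this law is within $o(1)$ of $\pi_{b^*\log n}$.

In particular, the new error is at most $x_0/2$ with probability $1-o(1)$. From there, a second move has probability at most $nF(x_0/2)^M$. This tends to zero because $|\psi(x_0/2)|>|\psi(x_0)|\ge|\psi(x^*)|$. All these estimates are uniform in $\mu$. □

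**Proof of Theorem 2.2.** (a) Let $\zeta$ be the lower limit in the statement. There is nothing to prove if $\pi_{b_0\log n}[0,y_n]\to1$ along a subsequence. We may thus assume that $y_n\to0$ and $\mu\{0\}=0$. Then $Y_m>0$ for all $m$, a.s. On the event $\liminf Y_m>0$, the relative frequency tends to zero, so $\zeta\le0$.

Fix $\varepsilon>0$, and let $m$ be so large that $M_j\ge L_0$ for $j>m$. On $\{Y_m\le\delta_0\}$, Lemma 4.2(b) gives, for all large $n$,
$$E[\mathscr F_n(\boldsymbol Y\le y_n)\mid\mathscr H_m]\le m/n+\pi_{b_0\log n}[0,y_n]+\varepsilon.$$
By Fatou's lemma, $E[\zeta\mid\mathscr H_m]\le\varepsilon$ on this event. But $E[\zeta\mid\mathscr H_m]\to\zeta$ a.s. Hence $\zeta\le\varepsilon$ a.s. on the event $\liminf Y_m=0$, and $\varepsilon$ was arbitrary.

(b) By (7) and (9), the hypothesis says that $nr_n/\log\log n\to\infty$. We checked this for $\{M_n^\circ\}$ in the proof of Lemma 4.3. Fix $\varepsilon\in(0,1)$ and a Borel set $B$, and put
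$$S=\sum_{\varepsilon n<j\le n}I(Y_j\in B),\qquad r=\min_{\varepsilon n<j\le n}r_j.$$
By Lemmas 4.3 and 4.1(a), $|ES/n-\pi_{b_0\log n}(B)|\le\varepsilon+o(1)$, uniformly in $B$.

Reveal first the history up to time $\lfloor\varepsilon n\rfloor$. Then reveal the remaining steps in at most $nr+1$ blocks, each of length at most $\lceil1/r\rceil$. Two coupled copies of the process disagree at an expected number of at most $1/r$ later steps. So the increments of the Doob martingale of $S$ are bounded by $3/r$. The Azuma–Hoeffding inequality gives
$$P(|S-ES|>\varepsilon n)\le2\exp\Big(-\frac{\varepsilon^2n^2r^2}{18(nr+2)}\Big)=o\big((\log n)^{-2}\big).$$

Apply this at the times $n_i=\lceil(1+\varepsilon)^i\rceil$ to the intervals $[0,q]$ and $[0,q)$, where $q$ runs over the quantiles of $\pi_{b_0\log n_i}$ at multiples of $\varepsilon$. By the Borel–Cantelli lemma and monotonicity in $y$, the supremum in Definition 2.2 is a.s. eventually $O(\varepsilon)$ along $\{n_i\}$. Between $n_i$ and $n_{i+1}$, relative frequencies change by $O(\varepsilon)$ and the Gibbs distribution by $o(1)$. Let $\varepsilon\to0$. □

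**Proof of Theorem 2.3.** Under (4), $Z(\beta)\asymp\beta^{-\alpha}$ for $\beta\ge1$. Constants may now depend on $\mu$.

We begin with the upper bounds. For (5), relation (9) gives $r_n\asymp(\log\log\log n)^2/(n\log n)$, so $\Lambda_i\asymp(\log i)^2$. For (6), it gives $r_n\asymp(\log\log n)^2/n$, so $\Lambda_i\asymp i^2e^{\varepsilon i}$. On $J_i$ we have $\log\log n\sim\varepsilon i$. Lemma 4.4, with $\varepsilon\to0$, yields both upper bounds. Equilibration under (6) follows from Theorem 2.2(b).

For the lower bounds, put $\ell(n)=\log\log\log n$ in case (a) and $\ell(n)=\log\log n$ in case (b). Fix $\theta\in(0,1)$ and set
$$u_n=\frac{\theta\,\ell(n)}{c\log_2n}.$$
Let $G$ be the event that $Y_n\le u_n$ eventually and, in case (b), that the path equilibrates. We must show that $P(G)=0$. On $G$ the errors are a.s. positive and tend to zero. So the process moves infinitely often, at times $\tau_1<\tau_2<\cdots$.

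Choose $\varepsilon>0$ with $\theta'=(1+\varepsilon)^3\theta<1$. Then choose $\delta\in(0,D)$ such that $\psi'\le(1+\varepsilon)c$ on $[-\delta,\delta]$ and $(1+\varepsilon)|\psi(\delta)|>\log2$. Put $\bar M_n=(1+\varepsilon)\log_2n$. Call a move at time $n$ *regular* if $Y_{n-1}\le\delta$ and $M_n\le\bar M_n$. A move at time $n$ from $[0,\delta]$ with $M_n>\bar M_n$ has probability at most $F(\delta)^{\bar M_n}$, which is summable. Hence, a.s. on $G$, all but finitely many moves are regular.

Given $\tau_k=n$ and the history before step $n$, the law of $Y_n$ is $\nu_{x,M}$ with $x=Y_{n-1}$ and $M=M_n$. For a regular move, this law has a nondecreasing density with respect to $\nu_{x,\bar M_n}$, and so is stochastically larger. For large $n$ it follows that
$$\nu_{x,M}(u_n,\infty)\ge\frac{e^{-\theta'\ell(n)}\,\mu(u_n,(1+\varepsilon)u_n]}{Z(c_-\bar M_n)}\ge e^{-\theta'\ell(n)}.$$
The last inequality uses (4) and $u_n\log n\to\infty$. By Lévy's conditional Borel–Cantelli lemma, on the event that only finitely many moves land above $u_{\tau_k}$, their conditional probabilities of doing so have a finite sum a.s. Thus
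$$\sum_ke^{-\theta'\ell(\tau_k)}<\infty\quad\text{a.s. on }G,\tag{17}$$
where the sum is over large $k$. We contradict (17) in each case.

In case (b), the gamma limit in §3.2 shows that the largest atom of $\pi_{b_0\log n}$ tends to zero. On an equilibrating path, the largest relative frequency of a single value must do the same. At time $\tau_{k+1}-1$, the value $Y_{\tau_k}$ has relative frequency at least $1-\tau_k/\tau_{k+1}$. Hence $\tau_{k+1}/\tau_k\to1$ and $\log\tau_k=o(k)$. The series $\sum(\log\tau_k)^{-\theta'}$ in (17) then diverges.

In case (a), a regular move at a time $n\ge2$ satisfies
$$\nu_{x,M}[0,y]\le\frac{\mu[0,y]}{Z(c_+\bar M_n)}\le C(y\log n)^\alpha.$$
By the Borel–Cantelli lemma, a.s. on $G$ we eventually have $Y_{\tau_k}\ge k^{-2/\alpha}/\log\tau_k$. Put $s_k=\log\log\tau_k$. For large $k$,
$$\frac{k^{-2/\alpha}}{\log\tau_k}\le Y_{\tau_k}=Y_{\tau_{k+1}-1}\le\frac{s_{k+1}}{\log\tau_{k+1}},$$
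and so $s_{k+1}-s_k\le\log s_{k+1}+(2/\alpha)\log k$. Summing gives $s_k\le k\log s_k+O(k\log k)$, whence $s_k=O(k\log k)$. The series $\sum s_k^{-\theta'}$ in (17) again diverges. In both cases $P(G)=0$. □

**Proof of Theorem 3.3.** Here $r_n\asymp n^{-1}(\log n)^{-\alpha}$. Since $\alpha<1$, Lemma 4.3 gives the convergence of the law. In Lemma 4.4 we have $\Lambda_i\asymp e^{(1-\alpha)\varepsilon i}$. Letting $\varepsilon\to0$ gives
$$\limsup_{n\to\infty}\frac{Y_n\log n}{\log\log n}\le\frac{1-\alpha}{\eta(0)}\quad\text{a.s.}$$
By Theorem 2.3(b), almost no path equilibrates. □

## 5. Final remarks.

The logarithmic barrier comes from the requirement that a candidate win every comparison. Between two nearly equal points this has probability about $2^{-M}$, so tests much longer than $\log_2n$ freeze the process. Our bounds concern this acceptance rule. They do not apply to methods that average observations or take majorities.

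The error in Theorem 2.1 is additive. The theorem is informative when $\Delta\log n$ stays bounded or there is no gap. It does not identify the exponent of a vanishing error probability on a fixed finite problem, which is the regime of Catoni [5] and Trouvé [13]. The restriction to deterministic sequences in Theorems 2.1 and 2.2 is needed, because a rule that knows the current error can wait for a good point and then hold it.

Two questions remain open. When $b^*>b_0$, we attain $b^*$ from the start $x^*$. For another prescribed start, we know only that the best probability of a sublevel set lies asymptotically between its Gibbs weights for $b_0$ and $b^*$. Also, Hannig et al. [9] allow the candidate distribution to depend on the current point, whereas Lemma 1.1 requires a common reference measure. We do not know the sharp bound in that generality.
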